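\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\title{A Linear Bottleneck Can Bring Back the Curse of Dimensionality\\ for Barron Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural methods for sufficient dimension reduction fit a shallow network behind a linear bottleneck. Their guarantees depend on the Barron constant $C_g$ of the link in $f(x)=g(\beta^Tx)$. We ask whether the Barron constant $C_f$ of the regression function can take its place when the predictor lies in a $p$-dimensional cube. For structural dimension $d=1$ the two constants are equal. For $d\ge3$ and $p\ge2d$, their ratio can reach $(p/(Kd\log p))^{\lfloor(d-1)/2\rfloor/2}$, where $K$ is an absolute constant. For $d\ge4$ and $p\ge2d$, we also construct a bounded function of structural dimension $d$ with $C_f=O(p^{11})$, and a design with density at least $1/2$, on which every network with bottleneck width $k\ge d$ and squared error below $1/3$ has size above $p^{-7}(p/(Kk\log p))^{(\lfloor d/2\rfloor-1)/2}$. Size is the sum of the supremum norms of the hidden units, whose number, activations and inner weights are arbitrary. Without the bottleneck, polynomial size suffices. For large $d$ and error $\delta\le d^{-36}$, the worst-case size needed at width $d$ under $C_f\le1$ is $\delta^{-\Theta(d)}$. On the example, validation among networks of polynomial size can select a dimension of order at least $p/\log p$ when the true one is $\lceil\log p\rceil$.
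\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a predictor $X\in\R^p$ with a few linear combinations $\beta^TX$ that carry its information about the response \cite{li}. One reason for doing so is that the remaining regression problem should be easier than the original one. For H\"older classes this is reflected in the rates, which improve when the number of variables drops from $p$ to $d$. For Barron classes the situation is different. Shallow networks already approximate them at the rate $m^{-1/2}$ with $m$ units in any dimension \cite{barron93,barron94}, and the difficulty is measured by the Barron constant. It therefore matters what the reduction does to this constant.

A linear first layer of small width is a convenient way to carry out SDR with neural networks \cite{kapla}. Yang and Yang \cite{yy} proposed GRNN-SDR, which selects this width by a golden ratio search on a validation sample. Their approximation, risk and consistency results assume that the link $g$ has a finite Barron constant $C_g$, and they use outer weights of total magnitude of order $C_g$. Sharper estimation rates for spectral Barron classes are now available \cite{mayang}, and an application of them to the link also requires control of $C_g$. In one direction the comparison between $f$ and $g$ is easy: a network for $g$ is a network for $f$, which is why shallow networks adapt to low-dimensional structure \cite{bach}. There are also positive results on alignment. With Gaussian inputs and weight decay, first-layer weights approach the index space \cite{mousavi}, and additional linear layers favor functions of low index rank \cite{pow}.

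The closest negative result we know is due to Ardeshir, Hsu and Sanford \cite{ahs}. They showed that fitting parity on $\{-1,1\}^p$ requires ReLU variation norm of order $p^{3/2}$ for ridge functions, but only of order $p$ for unrestricted networks. This gap is polynomial, and their cheaper network agrees with a ridge function only at the data points. Superpolynomial lower bounds for shallow networks are known for general Lipschitz functions \cite{ew} and for functions computed by deeper networks \cite{es,daniely,safran}. Those targets are hard for every shallow network, so they do not isolate the cost of a bottleneck.

In this paper, we show that the theory of \cite{yy} cannot be improved by replacing $C_g$ with $C_f$. The replacement is valid for $d=1$, and it fails by a factor growing with $p$ for every fixed $d\ge3$. Our main example is a function that has polynomial Barron constant and depends on exactly $d$ linear combinations throughout the solid cube. Under a design that we construct, and for $d$ above an absolute constant and $p\ge d^3$, a bottleneck of width $d$ forces outer weights of total magnitude $p^{\Omega(d)}$. For such $d$, a superpolynomial loss persists up to widths of order $p/\log p$ once $d/\log p\to\infty$. An upper bound shows that the order of the exponent is correct. To our knowledge, this is the first superpolynomial separation between shallow networks with and without a bottleneck of the true structural dimension.

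\section{Method}

\subsection{Preliminary}

Let $Y=f(X)+\epsilon$, where $X$ has distribution $\mu$ on $Q=[0,1]^p$, and $\epsilon$ is independent of $X$ with mean zero and variance $\sigma^2$. The cube $[-1,1]^p$ of \cite{yy} differs by an affine change of variables. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and $\mathrm{Pr}$ for probability. The function $f$ has \emph{structural dimension} $d$ if
\[
f(x)=g(\beta^Tx)\quad\text{for all }x\in Q,\qquad \beta\in\R^{p\times d},
\]
and $d$ is the least integer with this property. The column space of $\beta$ is the central space $\cS$.

For a subspace $W\subseteq\R^p$, define
\begin{equation}\label{eq:barron}
C(f;W)=\inf\left\{\int_W\|\omega\|_1\,|\Gamma|(d\omega):\ f(x)=f(0)+\int_W(e^{\ii\omega^Tx}-1)\,\Gamma(d\omega)\text{ on }Q\right\},
\end{equation}
where $\Gamma$ ranges over complex measures, as in \cite{barron93}. Put
\[
C_f=C(f;\R^p),\qquad C_g=C(f;\cS).
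\]
Clearly $C_f\le C_g$. The constant $C_g$ allows the best extension of $g$ outside $\beta^TQ$ and does not depend on the basis of $\cS$. If the columns of $\beta$ have $\ell_1$-norm at most one, the constant used in \cite{yy} is at least an absolute multiple of $C_g$. The two assumptions of \cite{yy} take the following form.

\medskip
\noindent\textbf{Assumption 1:} $f$ has structural dimension $d$ and $C_g<\infty$.

\noindent\textbf{Assumption 2:} There is $c>0$ such that $\|f-\tilde g(\alpha^T\cdot)\|\ge c$ for every $\alpha\in\R^{p\times(d-1)}$ and every Borel function $\tilde g$.
\medskip

Let $\cN_k(V)$ be the set of networks
\[
F(x)=\sum_{i=1}^m\phi_i(u_i^Tw^Tx),\qquad w\in\R^{p\times k},\ u_i\in\R^k,\qquad \sum_{i=1}^m\sup_{x\in Q}|\phi_i(u_i^Tw^Tx)|\le V.
\]
The number of units $m$, the inner weights and the Borel functions $\phi_i$ are unrestricted. We call $k$ the \emph{bottleneck width} and $V$ the \emph{size}. A network $\tau_0+\sum_i\tau_i\phi(u_i^Tw^Tx+v_i)$ from \cite{yy} with $|\phi|\le a_0$ has size at most $|\tau_0|+a_0\sum_i|\tau_i|$. The class also covers ReLU networks of bounded path norm and projection pursuit models.

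We use the following form of \cite[Theorem 1]{barron93}, applied in coordinates on $W$.

\begin{proposition}[Barron]\label{prop:barron}
Let $\dim W=k$ and $C>C(f;W)$. For every $\mu$ and $m\ge1$, there is $F\in\cN_k(|f(0)|+2C)$, consisting of a constant and $m$ logistic units, with $\|f-F\|\le2C/\sqrt m$.
\end{proposition}

Throughout, $K$ is one sufficiently large absolute constant.

\subsection{Approximation Bound}

We first compare the two Barron constants. No design is involved in this comparison.

\begin{theorem}\label{thm:ratio}
\begin{enumerate}
\item If $f$ has structural dimension $1$, then $C_g=C_f$.
\item Let $d\ge3$, $p\ge2d$ and $n=\lfloor(d-1)/2\rfloor$. There is $f$ of structural dimension $d$ with $0<C_f\le C_g<\infty$ and
\[
\frac{C_g}{C_f}\ge\left(\frac{p}{Kd\log p}\right)^{n/2}.
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Remark.} On a centered Euclidean ball, with the Euclidean norm in (\ref{eq:barron}), there is no loss for any $d$, since the link is the restriction of $f$ to $\cS$. The same idea works on the cube for $d=1$, using a long diagonal. For larger $d$, the projection $Q\to\beta^TQ$ need not have an affine right inverse. Theorem~\ref{thm:ratio} shows that this is a real obstruction, already for $d=3$.

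\subsection{Error Bound for Bottleneck Networks}

A large value of $C_g$ alone would leave open the possibility of good approximation with another activation, another subspace or a wider bottleneck. Our main result covers all three.

\begin{theorem}\label{thm:main}
Let $d\ge4$, $p\ge2d$ and $n=\lfloor d/2\rfloor-1$. There are a function $f$ and a design $\mu$ with density at least $1/2$ on $Q$ such that the following hold.
\begin{enumerate}
\item Assumptions 1 and 2 hold with $c\ge p^{-2}/K$. Moreover, $f(0)=0$, $|f|\le1.01$ and $C_f\le Kp^{11}$.
\item For every $k\ge d$ and every $F\in\cN_k(V)$,
\begin{equation}\label{eq:main}
V\le p^{-7}\left(\frac{p}{Kk\log p}\right)^{n/2}\quad\Longrightarrow\quad\|f-F\|^2\ge\frac13.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textit{Remark.} By Proposition~\ref{prop:barron}, a network without a bottleneck approximates this $f$ to error $\delta$ with size $O(p^{11})$ and $O(p^{22}/\delta^2)$ units. We have not optimized the exponents $7$ and $11$, so the separation begins when $d$ exceeds an absolute constant. If each unit is bounded by $p^a$, then (\ref{eq:main}) gives a lower bound on the number of units, with $p^{-7-a}$ in place of $p^{-7}$. Taking $p$ to be a large multiple of $d\log d$ gives a size bound of $2^{\Omega(d)}$ at $k=d$.

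\medskip
The link does inherit Lipschitz continuity from $f$, which limits how large the loss can be.

\begin{theorem}\label{thm:upper}
Let $f$ have structural dimension $d\ge1$ and $C_f\le1$. For every $\delta>0$, there is $\bar f$ with
\[
\sup_Q|f-\bar f|\le\delta,\qquad C(\bar f;\cS)<\sqrt d\,(2d/\delta^2)^{d/4}.
\]
\end{theorem}

Let $V^*(d,\delta)$ be the infimum of all $V$ with the following property: for every $p$, every $\mu$, and every $f$ of structural dimension $d$ with $f(0)=0$ and $C_f\le1$, some $F\in\cN_d(V)$ satisfies $\|f-F\|\le\delta$. Without the bottleneck, the corresponding quantity is at most $2$ for every $\delta>0$.

\begin{corollary}\label{cor:sharp}
There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $0<\delta\le d^{-36}$,
\[
\delta^{-d/120}\le V^*(d,\delta)\le\delta^{-d}.
\]
\end{corollary}

The upper bound uses only the Lipschitz property. Thus, up to the constant in the exponent, the Barron property of $f$ is of no further help to a network of bottleneck width $d$ in the worst case.

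\subsection{Structural Dimension Analysis}

The search in \cite{yy} is built around the criterion
\[
CR(k)=MSE_{va}(k)+k\cdot pen,\qquad 1\le k\le p,
\]
where $MSE_{va}(k)$ is the mean squared error of a fitted network $\hat f_k$ on an independent validation sample of size $n_{va}$. Let $\hat d$ minimize $CR$.

\begin{corollary}\label{cor:select}
Take $n$, $f$ and $\mu$ from Theorem~\ref{thm:main}. Let $\hat f_k\in\cN_k(V)$, $1\le k\le p$, be arbitrary fits from the training sample. Suppose that $0\le pen\le1/(12p)$ and
\[
k_V:=\frac{p}{K\log p}\,(p^7V)^{-2/n}\ge d.
\]
Then, with $\bar V=V+2$,
\[
\mathrm{Pr}(\hat d\le k_V)\le\mathrm{Pr}\big(\|f-\hat f_p\|^2>1/12\big)+\frac{576\,p\,\bar V^2(\bar V^2+4\sigma^2)}{n_{va}}.
\]
\end{corollary}

\noindent\textit{Remark.} For large $p$, the choice $V=p^{12}$ allows arbitrarily accurate fits at $k=p$. If $d=\lceil\log p\rceil$, then $k_V$ is of order $p/\log p$. So with an accurate full-width fit and a polynomially large validation sample, the criterion selects a dimension of at least this order, however well the narrower networks are trained. This is compatible with the consistency theorem of \cite{yy}, whose outer weights may be as large as $C_g$. It shows that this allowance cannot be replaced by a polynomial in $p$ and $C_f$.

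\section{Construction}\label{sec:con}

The examples encode $n$ categorical variables, each with $q$ levels, by indicator vectors. A single Fourier feature on $\R^{nq}$ can assign arbitrary signs to the levels of each variable. Features from a low-dimensional subspace correlate poorly with most such assignments. The main task is to extend an assignment from the indicator vectors to the whole cube so that it depends on exactly $2n+1$ linear combinations and keeps a small Barron constant.

The ingredients are classical: lifting points to a paraboloid, flat cutoffs of small Fourier norm \cite[Section 2.6]{rudin}, random signs \cite{sz}, covering of low-rank matrices \cite{cp}, and the correlation method for lower bounds \cite{hajnal}. The step specific to this problem is the identity in Proposition~\ref{prop:identity}.

\subsection{An Exactly Reducible Function}

Fix $n\ge1$ and $q\ge3$, and put $P=nq$. Index the coordinates of $\R^P$ by $(b,i)$, with $1\le b\le n$ and $1\le i\le q$. Let $B\in\R^{(2n+1)\times P}$ be the matrix whose rows are the linear forms
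\[
y_b=\sum_ix_{bi},\qquad z_b=\sum_ii\,x_{bi}\quad(1\le b\le n),\qquad z_0=\sum_{b,i}i^2x_{bi}.
\]
It has rank $2n+1$ because $q\ge3$. For $j\in\{1,\dots,q\}^n$, let $s^j$ be the vertex with $s^j_{bi}=1\{i=j_b\}$. The points $Bs^j$ are distinct and have integer coordinates.

For $0<A\le1/4$ and $0<\theta\le1$, put $r=A/5$ and define the bump
\begin{equation}\label{eq:bump}
\psi_{A,\theta}=1_{[-(1+2\theta)r,\,(1+2\theta)r]}*\frac{1_{[-r,r]}}{2r}*\frac{1_{[-\theta r,\theta r]}}{2\theta r}.
\end{equation}
It is continuous with values in $[0,1]$, equals one on $[-\theta A/5,\theta A/5]$, and vanishes outside $(-A,A)$. For a bump $\psi$, write $\psi^{\pm1}(t)=\sum_{a\in\Z}(\pm1)^a\psi(t-a)$. We use three bumps:
\[
\psi_1=\psi_{P^{-3}/4,\,1/P},\qquad\psi_2=\psi_{P^{-6}/80,\,1/P},\qquad\psi_3=\psi_{1/4,\,1}.
\]
Given signs $\kappa=(\kappa_{bi})\in\{-1,1\}^P$, put $\kappa(j)=\prod_b\kappa_{bj_b}$ and
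\begin{equation}\label{eq:fk}
f_\kappa(x)=\sum_j\kappa(j)\prod_{a=1}^{2n+1}\psi_2\big((Bx-Bs^j)_a\big).
\end{equation}
This is a function of $Bx$. Its $q^n$ terms have disjoint supports, so $|f_\kappa|\le1$.

If a function equals $\int e^{\ii\omega^Tx}\Gamma(d\omega)$ on its domain, we call $\int|\Gamma|(d\omega)$ the \emph{mass} and $\int\|\omega\|_1|\Gamma|(d\omega)$ the \emph{moment} of the representation.

\begin{proposition}\label{prop:identity}
For all $x\in[0,1]^P$,
\begin{equation}\label{eq:identity}
f_\kappa(x)=\prod_{b,i}\psi_1^{\kappa_{bi}}(x_{bi})\ \prod_{b=1}^n\psi_2(y_b-1)\ \prod_{b=0}^n\psi_2^{+1}(z_b).
\end{equation}
On $[0,1]^P$, the function $f_\kappa$ has a representation with mass at most $e^2$ and moment $O(P^{10})$. It also has a representation of finite mass and moment with frequencies in the row space of $B$.
\end{proposition}

The first product in (\ref{eq:identity}) depends on all $P$ coordinates. It supplies the signs and removes the unwanted lattice points, but it is constant on each remaining bump. Hence it does not increase the structural dimension. Note also that $f_\kappa(0)=0$, and that $f_\kappa(x)=0$ on the cube whenever $x_{11}\in[1/4,3/4]$.

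\subsection{Covariate Distribution}

Put $\rho=P^{-10}/400$ and $M=n+2$, so that $M\le P$. Let $J$ be uniform on $\{1,\dots,q\}^n$. Independently, let $\xi\in[0,1]^P$ have independent coordinates, each the mean of $M$ independent uniform variables on $[0,1]$. Define
\[
U=(1-\rho)s^J+\rho\,\xi\in[0,1]^P,\qquad\nu_\kappa(\omega)=E\big[\kappa(J)e^{\ii\omega^TU}\big].
\]
The entries of $B$ are at most $P^2$, so
\begin{equation}\label{eq:Bnorm}
\|Bu\|_\infty\le P^3\|u\|_\infty\qquad(u\in\R^P).
\end{equation}
Therefore $\|BU-Bs^J\|_\infty\le P^{-7}/400$. This is the radius on which $\psi_2=1$, and so
\begin{equation}\label{eq:value}
f_\kappa(U)=\kappa(J).
\end{equation}

\begin{proposition}\label{prop:signs}
There is an absolute constant $K_0\ge1$ for which sign arrays $\kappa^1,\dots,\kappa^P$ with the following property exist. For every integer $k\ge n$ and every subspace $W\subseteq\R^P$ with $\dim W\le k$, at least $0.9P$ of the arrays $\kappa=\kappa^l$ satisfy
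\begin{equation}\label{eq:good}
\sup_{\omega\in W}|\nu_\kappa(\omega)|\le\gamma_k:=\left(\frac{K_0k\log P}{P}\right)^{n/2}.
\end{equation}
For each such array, each $u\in W$ and each Borel function $\phi$,
\begin{equation}\label{eq:ridge}
\big|E[\kappa(J)\phi(u^TU)]\big|\le30P^7\gamma_k\sup_{x\in[0,1]^P}|\phi(u^Tx)|.
\end{equation}
\end{proposition}

\subsection{The Two Models}

Let $d$, $p$ and $n$ be as in Theorem~\ref{thm:ratio}(2) or Theorem~\ref{thm:main}, and take $q=\lfloor(p-2)/n\rfloor$. Since $n\le(d-1)/2$ and $p\ge2d$, we have $q\ge4$ and $p/2\le P\le p-2$. Write $x'$ for the first $P$ coordinates of $x\in Q$. Let $\cS$ be spanned by the rows of $B$, padded with zeros, and by the next $d-2n-1\le2$ coordinate vectors. Then $\dim\cS=d$. With $\Pi$ the orthogonal projection onto $\cS$, put
\[
h(x)=\frac{\|\Pi x\|_2^2}{100p}\in[0,0.01].
\]
This term ensures that every direction of $\cS$ is needed.

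\medskip
\noindent\textbf{Model 1} (for Theorem~\ref{thm:ratio}): Choose an array $\kappa$ satisfying (\ref{eq:good}) with $k=d$ and $W$ the row space of $B$. For a large $\Lambda$, let
\[
f(x)=f_\kappa(x')\cos(\Lambda y_1)+h(x).
\]

\noindent\textbf{Model 2} (for Theorem~\ref{thm:main}): Here $d-2n-1\ge1$, so $\cS$ contains the direction of $x_{P+1}$. Let
\[
f(x)=\sum_{l=1}^P\psi_3\big(Px_{P+1}-l+\tfrac12\big)f_{\kappa^l}(x')+h(x).
\]
The design $\mu$ is the equal mixture of the uniform distribution on $Q$ and the following distribution $\mu_0$. Draw $L$ uniformly from $\{1,\dots,P\}$, and draw $X_{P+1}$ uniformly from the interval $\{t:|Pt-L+\frac12|\le1/20\}$. Independently, take $X'=U$ and let the remaining coordinates be uniform.

\section{Conclusion}

On the cube, a Barron condition on the link is much stronger than a Barron condition on the regression function together with an exact low-dimensional structure. The two agree for one index and can differ by a power of $p$ from three indices on. For large $d$, the worst-case size of a network with bottleneck width $d$ is $\delta^{-\Theta(d)}$ at small errors $\delta$, although bounded size suffices without the bottleneck. A width selected by validation among networks of moderate size may therefore be far larger than the structural dimension.

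Several questions remain open. We do not know whether $C_g/C_f$ is bounded on the cube for $d=2$, or what the best constant in the exponent of Corollary~\ref{cor:sharp} is. Our design has half of its mass near the vertices, and we prove no lower bound for the uniform design. Our argument also does not bound the number of units when the outer weights are unrestricted.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:identity}}

\begin{lemma}\label{lem:bump}
For $\psi=\psi_{A,\theta}$, each of $\psi$, $\psi^{+1}$ and $\psi^{-1}$ has a representation on $\R$ with mass at most $1+\theta$ and moment at most $10/(\theta A)$.
\end{lemma}

\begin{proof}
Call the three factors in (\ref{eq:bump}) $u_1,u_2,u_3$, and write $\hat u(\omega)=\int u(t)e^{-\ii\omega t}dt$. By the Cauchy--Schwarz inequality and Plancherel's identity,
\[
\frac1{2\pi}\int|\hat u_1\hat u_2|\le\|u_1\|_{L_2(\R)}\|u_2\|_{L_2(\R)}=\sqrt{1+2\theta}\le1+\theta.
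\]
Also $|\hat u_3(\omega)|\le\min\{1,1/(\theta r|\omega|)\}$. This proves both bounds for $\psi$.

The functions $\psi^{+1}$ and $\psi^{-1}$ have the expansions $\sum_\omega\hat\psi(\omega)e^{\ii\omega t}$ over $2\pi\Z$ and $\pi+2\pi\Z$, respectively. Each of these two families of exponentials is an orthonormal basis on $[-1/2,1/2]$, an interval that contains the supports of $u_1$ and $u_2$. The same argument applies with Parseval's identity.
\end{proof}

\begin{lemma}\label{lem:expose}
For $x\in[0,1]^P$ and every $j$, we have $\|x-s^j\|_1\le4P^2\|Bx-Bs^j\|_\infty$.
\end{lemma}

\begin{proof}
Put $u=x-s^j$ and consider
\[
\ell(u)=\sum_{b,i}\big((i-j_b)^2-\tfrac12\big)u_{bi}=z_0(u)-2\sum_bj_bz_b(u)+\sum_b\big(j_b^2-\tfrac12\big)y_b(u).
\]
If $i=j_b$, then $u_{bi}\le0$ and its coefficient is $-1/2$. Otherwise $u_{bi}\ge0$ and its coefficient is at least $1/2$. Thus $\|u\|_1\le2\ell(u)$. The coefficients in the last expression have absolute sum at most $1+2nq+nq^2\le2nq^2\le2P^2$.
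\end{proof}

\noindent Now we prove Proposition~\ref{prop:identity}.

\begin{proof}
Suppose first that $\|Bx-Bs^j\|_\infty<P^{-6}/80$ for some $j$. Lemma~\ref{lem:expose} gives $\|x-s^j\|_\infty\le P^{-4}/20$, the radius on which $\psi_1=1$. The first product in (\ref{eq:identity}) therefore equals $\prod_{b,i}\kappa_{bi}^{s^j_{bi}}=\kappa(j)$. The other two products together equal $\prod_a\psi_2((Bx-Bs^j)_a)$. So the right side of (\ref{eq:identity}) is the only term of (\ref{eq:fk}) that can be nonzero at $x$.

Suppose next that there is no such $j$. Then $f_\kappa(x)=0$. Assume that the right side of (\ref{eq:identity}) is nonzero. The first product gives a vertex $s\in\{0,1\}^P$ with $\|x-s\|_\infty<P^{-3}/4$, and hence $\|Bx-Bs\|_\infty<1/4$ by (\ref{eq:Bnorm}). The other products give an integer point $\zeta$, with all $y_b$-coordinates equal to one, such that $\|Bx-\zeta\|_\infty<P^{-6}/80$. Since $Bs$ is also an integer point, $Bs=\zeta$. Thus $s$ has exactly one nonzero coordinate in each block, so $s=s^j$ for some $j$. This contradicts our supposition and proves (\ref{eq:identity}).

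Multiplying functions convolves their representing measures. The mass of a product is therefore at most the product of the masses. Its moment is at most the sum, over the factors, of the moment of that factor times the masses of the others. There are $P+2n+1\le2P$ factors in (\ref{eq:identity}), each with mass at most $1+1/P$ by Lemma~\ref{lem:bump}. The total mass is at most $e^2$. The $\ell_1$-norms of the rows of $B$ sum to at most $P(1+q+q^2)\le3P^3$. Hence the moment is at most
\[
e^2\big(P\cdot40P^4+3P^3\cdot800P^7\big)=O(P^{10}).
\]
The last assertion follows by applying Lemma~\ref{lem:bump} to each of the finitely many terms of (\ref{eq:fk}).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:signs}}

\begin{proof}
By independence,
\begin{equation}\label{eq:factor}
\nu_\kappa(\omega)=E\big[e^{\ii\rho\omega^T\xi}\big]\prod_{b=1}^nS_b^\kappa\big((1-\rho)\omega\big),\qquad S_b^\kappa(\omega)=\frac1q\sum_{i=1}^q\kappa_{bi}e^{\ii\omega_{bi}}.
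\end{equation}
The characteristic function of a uniform variable on $[0,1]$ has modulus at most $2/|t|$. With $R=2MP/\rho\le800P^{12}$, we obtain
\begin{equation}\label{eq:tail}
|\nu_\kappa(\omega)|\le\left(\frac{2M}{\rho\|\omega\|_\infty}\right)^M=P^{-M}\left(\frac R{\|\omega\|_\infty}\right)^M.
\end{equation}
Since $P^{-M}\le\gamma_k$, the bound (\ref{eq:good}) needs proof only for $\|\omega\|_\infty\le R$. It is trivial for $k\ge P$, so let $n\le k<P$.

\medskip\noindent\textit{Fixed frequencies.} Choose all signs $\kappa^l_{bi}$ independently and uniformly, and put
\[
H_l(\omega)=q\sum_{b=1}^n|S_b^{\kappa^l}(\omega)|^2.
\]
If $Z$ is a Rademacher sum whose real coefficients have sum of squares at most one, and $G$ is an independent standard Gaussian variable, then
\[
Ee^{Z^2/4}=Ee^{GZ/\sqrt2}\le Ee^{G^2/4}=\sqrt2.
\]
Apply this to the real and imaginary parts of $\sqrt q\,S_b^{\kappa^l}(\omega)$. The Cauchy--Schwarz inequality gives $E\exp(q|S_b^{\kappa^l}(\omega)|^2/8)\le\sqrt2$. For fixed $\omega_1,\dots,\omega_P\in\R^P$, it follows that
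\begin{equation}\label{eq:chernoff}
\mathrm{Pr}\Big(\sum_lH_l(\omega_l)>t\Big)\le2^{nP/2}e^{-t/8}.
\end{equation}

\noindent\textit{All subspaces.} Consider a $P\times P$ matrix with columns $\omega_1,\dots,\omega_P$, rank at most $k$, and entries bounded by $R$. Write it as the product of a $P\times k$ matrix with orthonormal columns and a $k\times P$ matrix. The entries of the two factors are bounded by $1$ and $PR$, respectively. Round them toward zero to multiples of $1/(2P^3R)$. This changes each entry of the product by at most $k(PR+1)/(2P^3R)\le1/P$. There are at most $P^{K_1kP}$ rounded pairs, for an absolute constant $K_1$. Moreover,
\[
|H_l(\omega)-H_l(\tilde\omega)|\le2P\|\omega-\tilde\omega\|_\infty.
\]
Apply (\ref{eq:chernoff}) to the columns of every rounded product, with $t=K_2kP\log P$. If the absolute constant $K_2$ is large enough, the total failure probability is at most $P^{-2}$ for each $k$. A union bound over $k$ gives a choice of signs such that, for every $n\le k<P$ and every $W$ with $\dim W\le k$,
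\[
\sum_{l=1}^P\ \max_{\omega\in W,\ \|\omega\|_\infty\le R}H_l(\omega)\le K_2kP\log P+2P.
\]
Here we used that the $P$ maximizers form a matrix of rank at most $k$. With $K_0=10(K_2+2)$, at least $0.9P$ of these maxima are at most $K_0k\log P$. The arithmetic--geometric mean inequality gives
\[
\prod_b|S_b^{\kappa^l}(\omega)|\le\big(H_l(\omega)/P\big)^{n/2}.
\]
Together with (\ref{eq:factor}), this proves (\ref{eq:good}).

\medskip\noindent\textit{Arbitrary activations.} Now let $k\ge n$ be arbitrary. For $u=0$, the bound (\ref{eq:ridge}) follows from $|\nu_\kappa(0)|\le\gamma_k$. Otherwise rescale so that $\|u\|_\infty=1$. The signed measure $I\mapsto E[\kappa(J)1\{u^TU\in I\}]$ has Fourier transform $t\mapsto\nu_\kappa(tu)$. By (\ref{eq:good}), (\ref{eq:tail}) and Plancherel's identity, it has a density $\varrho$ with
\[
\int\varrho^2\le\frac1{2\pi}\Big(2R\gamma_k^2+2\gamma_k^2\int_R^\infty(R/t)^{2M}dt\Big)\le R\gamma_k^2.
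\]
The density is supported on the interval $u^T[0,1]^P$, which has length at most $P$. Hence $\int|\varrho|\le\sqrt{PR}\,\gamma_k\le30P^7\gamma_k$, which gives (\ref{eq:ridge}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}

The following lemma is used for both models.

\begin{lemma}\label{lem:gap}
We have $C(h;\cS)=O(d)$. If $f-h$ vanishes on $\{x\in Q:x_1\in[1/4,3/4]\}$, then every $\alpha\in\R^{p\times(d-1)}$ and every Borel $\tilde g$ satisfy
\[
\Big(\int_Q\big(f(x)-\tilde g(\alpha^Tx)\big)^2dx\Big)^{1/2}\ge10^{-5}p^{-2}.
\]
\end{lemma}

\begin{proof}
For an orthonormal basis $v_1,\dots,v_d$ of $\cS$, we have $100h(x)=\sum_a(v_a^Tx/\sqrt p)^2$ and $\|v_a/\sqrt p\|_1\le1$. The function $t^2$ on $[-1,1]$ has a smooth extension with compact support. This proves the first assertion.

Choose a unit vector $v\in\cS$ with $\alpha^Tv=0$, and put $\tau=1/(8\sqrt p)$. Let $\Omega$ be the box defined by $x_1\in[3/8,5/8]$ and $\tau|v_i|\le x_i\le1-\tau|v_i|$ for $i\ge2$, where $v_i$ now denotes a coordinate of $v$. Its volume is at least $(1-2\tau\|v\|_1)/4\ge3/16$. For $x\in\Omega$, the three points $x$ and $x\pm\tau v$ lie in $Q$ and have first coordinate in $[1/4,3/4]$. So $D=f-\tilde g(\alpha^T\cdot)$ satisfies
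\[
D(x+\tau v)-2D(x)+D(x-\tau v)=\frac{2\tau^2}{100p}=\frac1{3200p^2}.
\]
The norm of the left side in $L_2(\Omega)$ is at most $4(\int_QD^2)^{1/2}$, and the result follows.
\end{proof}

\noindent Now we prove Theorem~\ref{thm:ratio}.

\begin{proof}
\textit{Part 1.} Let $s_i=1\{\beta_i<0\}$ and $v_i=\operatorname{sign}(\beta_i)$, and define
\[
r(x)=s+\frac{\beta^T(x-s)}{\|\beta\|_1}\,v.
\]
This maps $Q$ into the segment between the vertices $s$ and $s+v$, and $\beta^Tr(x)=\beta^Tx$. Hence $f=f\circ r$, and any representation of $f$ in (\ref{eq:barron}) yields
\[
f(x)-f(0)=\int e^{\ii\omega^Tr(0)}\big(e^{\ii\tilde\omega^Tx}-1\big)\Gamma(d\omega),\qquad\tilde\omega=\frac{\omega^Tv}{\|\beta\|_1}\beta\in\cS.
\]
Since $\|\tilde\omega\|_1=|\omega^Tv|\le\|\omega\|_1$, we obtain $C_g\le C_f$.

\medskip\noindent\textit{Part 2.} Consider Model 1. By Proposition~\ref{prop:identity} and Lemma~\ref{lem:gap}, $f$ has structural dimension $d$ and $0<C_f\le C_g<\infty$. Also $f(0)=0$. Write $y_1=a^Tx'$, so that $a\in W$ and $\|a\|_1=q$. All limits below are taken as $\Lambda\to\infty$ with the other parameters fixed. The product rule for moments gives
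\begin{equation}\label{eq:Cf}
C_f\le e^2q\Lambda+O(1).
\end{equation}
Define the linear functional
\[
\mathcal L(F)=E\big[\kappa(J)e^{-\ii\Lambda a^TU}F(U,0)\big],
\]
where the last $p-P$ coordinates are set to zero. The variable $a^TU$ has a density. By (\ref{eq:value}) and the Riemann--Lebesgue lemma, $\mathcal L(f)\to1/2$.

For $\omega\in\cS$, its first $P$ coordinates $\omega'$ lie in $W$. We claim that, for large $\Lambda$ and all $\omega\in\cS$,
\begin{equation}\label{eq:dual}
\big|\mathcal L(e^{\ii\omega^T\cdot}-1)\big|=\big|\nu_\kappa(\omega'-\Lambda a)-\nu_\kappa(-\Lambda a)\big|\le\frac{4\gamma_d}{q\Lambda}\|\omega\|_1.
\end{equation}
If $\|\omega\|_1\ge q\Lambda/2$, this follows from (\ref{eq:good}). Otherwise, every point of the segment from $-\Lambda a$ to $\omega'-\Lambda a$ has $\ell_1$-norm at least $q\Lambda/2$. The characteristic function of a uniform variable and its derivative are both $O(1/(1+|t|))$. By (\ref{eq:factor}), the gradient of $\nu_\kappa$ is therefore $O(\Lambda^{-M})$ on the segment, uniformly in $\omega$. Since $M\ge3$, the claim follows.

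Integrate (\ref{eq:dual}) against any representation of $f$ with frequencies in $\cS$. This gives $|\mathcal L(f)|\le4\gamma_dC_g/(q\Lambda)$. Together with (\ref{eq:Cf}),
\[
\liminf_{\Lambda\to\infty}\frac{C_g}{C_f}\ge\frac1{8e^2\gamma_d}.
\]
Finally, $\gamma_d\le(2K_0d\log p/p)^{n/2}$. Since $n\ge1$, the factor $8e^2$ can be absorbed into $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Consider Model 2. The $P$ cutoffs in $x_{P+1}$ have disjoint supports, so $|f|\le1.01$. Also $f(0)=0$, and $f$ is a function of $\Pi x$. Each cutoff has mass at most $2$ and moment at most $40P$. Proposition~\ref{prop:identity} and Lemma~\ref{lem:gap} give $C_g<\infty$ and
\[
C_f\le P\big(2\cdot O(P^{10})+40e^2P\big)+O(d)=O(p^{11}).
\]
The density of $\mu$ is at least $1/2$, so Lemma~\ref{lem:gap} gives Assumption 2 with $c\ge p^{-2}/K$. In particular, the structural dimension is exactly $d$. This proves Part 1.

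Let $F\in\cN_k(V)$ have bottleneck matrix $w$. Let $W$ be the projection of the column space of $w$ onto the first $P$ coordinates, so that $\dim W\le k$. Since $\gamma_k\le(2K_0k\log p/p)^{n/2}$ and $n\ge1$, the bound on $V$ in (\ref{eq:main}) implies
\[
30P^7\gamma_kV\le0.09
\]
when $K$ is large enough.

Let $l$ be one of the indices given by Proposition~\ref{prop:signs} for $W$, and let $X\sim\mu_0$. Condition on $L=l$ and on $X_{P+1},\dots,X_p$, all of which are independent of $(J,U)$. Each unit of $F$ becomes a function of $u^TU$ for some $u\in W$. Its supremum over $[0,1]^P$ is at most the supremum of the original unit over $Q$. Summing (\ref{eq:ridge}) over the units and averaging gives
\[
\big|E[\kappa^l(J)F(X)\mid L=l]\big|\le0.09.
\]
On the event $L=l$, equation (\ref{eq:value}) gives $f(X)=\kappa^l(J)+h(X)$. Hence
\[
E\big[\kappa^l(J)\big(f(X)-F(X)\big)\mid L=l\big]\ge1-0.01-0.09=0.9.
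\]
By the Cauchy--Schwarz inequality, $E[(f(X)-F(X))^2\mid L=l]\ge0.81$. These indices have total probability at least $0.9$, and $\mu_0$ has weight $1/2$ in $\mu$. Therefore
\[
\|f-F\|^2\ge\tfrac12\cdot0.9\cdot0.81>\tfrac13.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The bound $C_f\le1$ gives $|f(x)-f(\tilde x)|\le\|x-\tilde x\|_\infty$ on $Q$. Put $Z=\beta^T[-1,1]^p$. By John's theorem for symmetric convex bodies \cite{john}, we may choose the basis $\beta$ so that $Z$ contains the Euclidean unit ball and lies in the ball of radius $\sqrt d$. We have $\beta^TQ=z^*+Z/2$, where $z^*$ is the image of the center of $Q$.

Every interior point $z$ of $\beta^TQ$ equals $\beta^Tx$ for an interior point $x$ of $Q$. Every unit vector $v\in\R^d$ equals $\beta^Tu$ for some $\|u\|_\infty\le1$. For small $|t|$,
\[
|g(z+tv)-g(z)|=|f(x+tu)-f(x)|\le|t|.
\]
By convexity, $g$ is $1$-Lipschitz in the interior of $\beta^TQ$. It is continuous along every segment from $z^*$ to the boundary, because such a segment is the image of a segment in $Q$. Thus $g$ is $1$-Lipschitz on all of $\beta^TQ$.

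Extend $g(z^*+z)-g(z^*)$ from $Z/2$ to a $1$-Lipschitz function on $\R^d$, and truncate it at $\pm(\sqrt d-\|z\|_2)_+$. The result $g_0$ is $1$-Lipschitz, is unchanged on $Z/2$, and is supported in the ball of radius $\sqrt d$. This ball has volume at most $(2\pi e)^{d/2}$.

Let $\bar g$ be the convolution of $g_0$ with the Gaussian density of covariance $s^2I_d$, where $s^2=\delta^2/d$. Then $|\bar g-g_0|\le\delta$. By the Cauchy--Schwarz inequality and Plancherel's identity,
\[
\frac1{(2\pi)^d}\int\|\eta\|_2\,|\hat g_0(\eta)|\,e^{-s^2\|\eta\|_2^2/2}d\eta\le\frac{\|\nabla g_0\|_{L_2(\R^d)}}{(2\pi)^{d/2}}\Big(\frac\pi{s^2}\Big)^{d/4}\le\Big(\frac{ed}{2\delta^2}\Big)^{d/4}.
\]
Finally, $\|\beta\eta\|_1=\max_{z\in Z}\eta^Tz\le\sqrt d\,\|\eta\|_2$. So $\bar f(x)=g(z^*)+\bar g(\beta^Tx-z^*)$ has the required properties.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
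Apply Theorem~\ref{thm:upper} with error $\delta/2$. Then apply Proposition~\ref{prop:barron} to $\bar f$, with enough units for a further error of $\delta/2$. For $d\ge d_0$ and $\delta\le d^{-36}$,
\[
V^*(d,\delta)\le\frac\delta2+2\sqrt d\,(8d/\delta^2)^{d/4}\le\delta^{-d}.
\]

For the lower bound, take $p=\lfloor(2K\delta)^{-1/11}\rfloor$. If $d_0$ is large enough, then $p\ge\delta^{-1/12}\ge d^3$ and $p/(Kd\log p)\ge\sqrt p$. Let $f$ and $\mu$ be given by Theorem~\ref{thm:main}. The function $f/(Kp^{11})$ has Barron constant at most one. If a member of $\cN_d(V)$ approximates it to error $\delta$, then a member of $\cN_d(Kp^{11}V)$ approximates $f$ to error $1/2$. By (\ref{eq:main}) and $n\ge(d-3)/2$,
\[
V\ge K^{-1}p^{n/4-18}\ge p^{d/10}\ge\delta^{-d/120}
\]
for $d\ge d_0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:select}}

\begin{proof}
Condition on the training sample and put $D_k=f-\hat f_k$, so that $|D_k|\le\bar V$. On the validation sample,
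\[
\Delta_k:=MSE_{va}(k)-\frac1{n_{va}}\sum_i\epsilon_i^2=\frac1{n_{va}}\sum_i\big(D_k(X_i)^2+2\epsilon_iD_k(X_i)\big).
\]
This has mean $\|D_k\|^2$ and variance at most $\bar V^2(\bar V^2+4\sigma^2)/n_{va}$. By Chebyshev's inequality, all $p$ deviations from the mean are at most $1/24$, except on an event whose probability is bounded by the last term in the corollary.

Suppose that these deviation bounds hold and that $\|D_p\|^2\le1/12$. For $k\le k_V$, we have $\hat f_k\in\cN_{\lfloor k_V\rfloor}(V)$, so (\ref{eq:main}) gives $\|D_k\|^2\ge1/3$. Therefore
\[
\Delta_k+k\cdot pen\ge\frac7{24}>\frac5{24}\ge\Delta_p+p\cdot pen.
\]
Thus $CR(k)>CR(p)$ for every $k\le k_V$, and $\hat d>k_V$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{li} B. Li. \emph{Sufficient Dimension Reduction: Methods and Applications with R}. CRC Press, 2018.
\bibitem{barron93} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39:930--945, 1993.
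\bibitem{barron94} A. R. Barron. Approximation and estimation bounds for artificial neural networks. \emph{Machine Learning}, 14:115--133, 1994.
\bibitem{kapla} D. Kapla, L. Fertl, and E. Bura. Fusing sufficient dimension reduction with neural networks. \emph{Computational Statistics \& Data Analysis}, 168, 2022.
\bibitem{yy} W. Yang and Y. Yang. Golden ratio-based sufficient dimension reduction. arXiv:2410.19300, 2024.
\bibitem{mayang} S. Ma and Y. Yang. Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020, 2026.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18(19):1--53, 2017.
\bibitem{mousavi} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, and M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. In \emph{International Conference on Learning Representations}, 2023.
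\bibitem{pow} S. Parkinson, G. Ongie, and R. Willett. ReLU neural networks with linear layers are biased towards single- and multi-index models. arXiv:2305.15598, 2023.
\bibitem{ahs} N. Ardeshir, D. Hsu, and C. Sanford. Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. In \emph{Conference on Learning Theory}, 2023. arXiv:2206.05317.
\bibitem{ew} W. E and S. Wojtowytsch. Kolmogorov width decay and poor approximators in machine learning: shallow neural networks, random feature models and neural tangent kernels. arXiv:2005.10807, 2020.
\bibitem{es} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In \emph{Conference on Learning Theory}, 2016.
\bibitem{daniely} A. Daniely. Depth separation for neural networks. In \emph{Conference on Learning Theory}, 2017.
\bibitem{safran} I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
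\bibitem{rudin} W. Rudin. \emph{Fourier Analysis on Groups}. Interscience, 1962.
\bibitem{sz} R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Mathematica}, 91:245--301, 1954.
\bibitem{cp} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 57:2342--2359, 2011.
\bibitem{hajnal} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy, and G. Tur\'an. Threshold circuits of bounded depth. \emph{Journal of Computer and System Sciences}, 46:129--154, 1993.
\bibitem{john} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, pages 187--204. Interscience, 1948.
\end{thebibliography}

\end{document}
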